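\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\la}{\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{\theta^\star}
\newcommand{\te}{\widehat{\theta}_\lambda}
\newcommand{\Ho}{\mathbf{H}}
\newcommand{\Hn}{\widehat{\mathbf{H}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Bias}{\mathsf{Bias}_\lambda}
\newcommand{\df}{\mathsf{df}_\lambda}
\newcommand{\rl}{\mathsf{r}_\lambda}
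\newcommand{\Bo}{\mathsf{B}_1^\star}
\newcommand{\Bt}{\mathsf{B}_2^\star}
\newcommand{\Qs}{\mathsf{Q}^\star}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Fast Rates for Regularized Empirical Risk Minimization\\
with Self-Concordant Losses: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marteau-Ferey, Ostrovskii, Bach and Rudi showed that regularized empirical risk
minimization in a Hilbert space, with a generalized self-concordant loss, satisfies a
high-probability bias-variance bound of the same form as ridge regression. We give a short,
self-contained proof of their general bound. The estimator is compared directly with the
minimizer of the expected risk, so no intermediate estimator is needed, and one scalar
inequality covers both the small-bias and the large-bias regimes. The empirical Hessian is
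controlled by an elementary moment recursion in place of the operator Bernstein inequality.
The assumptions are unchanged and the conclusion is slightly stronger: the conditions on the
sample size have universal constants in both regimes, and the one remaining exponential
factor has the best possible exponent under these conditions.
\end{abstract}

\section{Introduction}

A standard way to learn from independent observations $z_1,\dots,z_n$ is to choose a convex
loss $\ell_z$ on a Hilbert space $\hh$ and a parameter $\la>0$, and to compute
\begin{equation}\label{eq:erm}
\te=\argmin_{\theta\in\hh}\ \frac1n\sum_{i=1}^n\ell_{z_i}(\theta)+\frac\la2\|\theta\|^2 .
\end{equation}
The quality of $\te$ is measured by the excess risk $L(\te)-L(\ts)$, where $\ts$ minimizes the
expected risk $L$. For the square loss, $\te$ has a closed form, which leads to a
bias-variance bound and to optimal rates \cite{CDV}. Marteau-Ferey, Ostrovskii, Bach and Rudi
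\cite{MOBR} extended this theory to generalized self-concordant losses, such as the logistic
and softmax losses. Their main result \cite[Thm.~4]{MOBR} is, roughly,
\[
L(\te)-L(\ts)\ \lesssim\ \Bias^2+\frac{\df}{n}\log\frac2\delta ,
\]
where the bias $\Bias$ and the degrees of freedom $\df$ are defined from the first two
derivatives of the loss at $\ts$.

Although this statement involves only $\ts$, its proof passes through the minimizer
$\ts_\la$ of the regularized expected risk. It localizes $\ts_\la$ near $\ts$, then $\te$ near
$\ts_\la$, and applies concentration inequalities at $\ts_\la$. The Hessian, the Dikin radius,
and the supremum and variance of the gradient must then each be carried back to $\ts$. These
transfers account for much of the length of the proof and for most of its exponential
constants.

Our goal is to prove the same theorem by working at $\ts$ only. The proof rests on three
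observations.
\begin{itemize}
\item[(a)] When the bias is at most half the Dikin radius, the optimality condition for $\te$
localizes $\te$ directly around $\ts$, provided the empirical Hessian is compared with its mean
within a factor $5/4$ rather than $2$.
\item[(b)] When the bias is larger, the same inequality still localizes $\te$. Far from $\ts$,
the term coming from the penalty has a favorable sign, and the bias drops out.
\item[(c)] The comparison of Hessians is needed in one direction only. It follows by adding
one observation to the sample and differentiating a trace.
\end{itemize}
The proof relies on no result beyond textbook calculus, probability and spectral theory.

We state the assumptions and the theorem in Sec.~\ref{sec:main}, and deduce the fast rates in
Sec.~\ref{sec:rates}. Sec.~\ref{sec:sketch} outlines the argument, which is given in full in
Appendices~\ref{app:sc} and~\ref{app:main}.

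\subsection{Related work}

\paragraph{Proofs through an intermediate estimator.}
Generalized self-concordance and the associated Taylor bounds were introduced by Bach
\cite{Bach}, whose analysis of regularized logistic regression already uses $\ts_\la$. The
closest simplification of \cite{MOBR} that we know of is due to Beugnot, Mairal and Rudi
\cite{BMR}, as part of their study of iterated Tikhonov regularization. They build on the tools
of \cite{MOBR}, replace $\ts_\la$ by a data-dependent proximal point, and bound the two
resulting distances separately. Their theorem is stated under a source condition and for small
enough $\la$. We use no intermediate point and need no source condition.

\paragraph{Localization at the optimum.}
Without regularization and in finite dimension, Ostrovskii and Bach \cite{OB} localize the
estimator from the empirical gradient and Hessian at $\ts$; see also \cite{LH}. We follow
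their plan. Confidence sets for logistic bandits \cite{FACF} also compare a regularized
estimator directly with the true parameter, in a well-specified model and with
$\sqrt\la$ times a bound on $\|\ts\|$ in the role of the bias. The device of bounding
$1-e^{-t}$ in order to bound $t$ is taken from \cite[App.~B.2]{MOBR}, where it is stated for an
arbitrary base point but applied to the empirical risk at $\ts_\la$. What we add is that
(a) and (b) make the direct approach cover the whole general bound.

\paragraph{Avoiding operator Bernstein inequalities.}
Up to constants, the statement of our Hessian lemma is known, as a consequence of
dimension-free Bernstein inequalities \cite{HKZ,Minsker}. Those rest on Lieb's concavity
theorem. Mourtada and Rosasco \cite{MR} avoid such tools for ridge regression, using
exchangeability and the Sherman--Morrison formula, and obtain bounds in expectation. We extend
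their exchangeability argument to all moments and to summands of any rank, which yields a
high-probability bound. One step is the usual arithmetic-geometric mean inequality for traces
\cite[Fact~2.4]{Tropp}; a related route to matrix moments is the method of exchangeable pairs
\cite{MJCFT}. For the gradient we reproduce the classical hyperbolic cosine argument of
Pinelis and Sakhanenko \cite{PS,Pinelis}.

\section{Main Assumptions and Results}\label{sec:main}

Throughout, $\hh$ is a real separable Hilbert space, $Z$ is a random variable with law $\rho$
on a Polish space, $z\mapsto\ell_z(\theta)$ is measurable for each $\theta$, and
$L(\theta)=\E[\ell_Z(\theta)]$. For a positive semidefinite operator $\bA$ and $\mu>0$, we
write $\|h\|_\bA=\|\bA^{1/2}h\|$ and $\bA_\mu=\bA+\mu\bI$. The five assumptions below are those
of \cite{MOBR}.

\begin{ass}[i.i.d.\ data]\label{as:iid}
The observations $z_1,\dots,z_n$ are independent copies of $Z$.
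\end{ass}

\begin{ass}[Generalized self-concordance]\label{as:sc}
Each $\ell_z$ is convex and three times differentiable, and comes with a set
$\varphi(z)\subset\hh$ such that, for all $\theta,h,k\in\hh$,
\[
\big|\nabla^3\ell_z(\theta)[h,k,k]\big|\leq\sup_{g\in\varphi(z)}|g\cdot h|\ \nabla^2\ell_z(\theta)[k,k].
\]
\end{ass}

\begin{ass}[Boundedness]\label{as:R}
For some $R\geq0$, almost surely $\sup_{g\in\varphi(Z)}\|g\|\leq R$.
\end{ass}

\begin{ass}[Bounds at the origin]\label{as:zero}
The random variables $\ell_Z(0)$, $\|\nabla\ell_Z(0)\|$ and $\Tr\nabla^2\ell_Z(0)$ are
essentially bounded.
\end{ass}

\begin{ass}[Existence of a minimizer]\label{as:min}
The risk $L$ attains its infimum at some $\ts\in\hh$.
\end{ass}

From now on, $z$ ranges over the support of $\rho$, less the null set on which the bounds of
Assumptions~\ref{as:R} and~\ref{as:zero} fail.

\begin{definition}[Quantities at the optimum]\label{def:main}
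Let $\Ho=\E[\nabla^2\ell_Z(\ts)]$. The bias, the degrees of freedom and the Dikin radius
$\rl\in(0,\infty]$ are given by
\[
\Bias=\la\|\ts\|_{\Ho_\la^{-1}},\qquad
\df=\E\|\nabla\ell_Z(\ts)\|^2_{\Ho_\la^{-1}},\qquad
\frac1{\rl}=\sup_z\sup_{g\in\varphi(z)}\|g\|_{\Ho_\la^{-1}} .
\]
We also set $\Bo=\sup_z\|\nabla\ell_z(\ts)\|$, $\Bt=\sup_z\Tr\nabla^2\ell_z(\ts)$ and
$\Qs=\Bo/\sqrt{\Bt}$.
\end{definition}

These quantities are well defined by Lemma~\ref{lm:sc}. The proof uses $\Bo$, $\Bt$ and $1/\rl$
only as almost sure upper bounds, so the convention on null sets does not matter.

\begin{theorem}[General bound]\label{thm:main}
Let Assumptions~\ref{as:iid}--\ref{as:min} hold, and let $\delta\in(0,1/2]$ and $0<\la\leq\Bt$.
Set $\Gamma=1$ if $\Bias\leq\rl/2$, and $\Gamma=e^{R\|\ts\|}$ otherwise. If
\begin{equation}\label{eq:n}
n\geq250\,\frac{\Bt}{\la}\log\frac{8\Bt}{\la\delta}
\qquad\text{and}\qquad
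n\geq1024\,\frac{\df\vee(\Qs)^2}{\rl^2}\log\frac2\delta ,
\end{equation}
then, with probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
L(\te)-L(\ts)\leq\Gamma\left(6\,\Bias^2+192\,\frac{\df\vee(\Qs)^2}{n}\log\frac2\delta\right).
\end{equation}
\end{theorem}

This is \cite[Thm.~4]{MOBR} with smaller constants. In the notation used there,
$\triangle_1,\triangle_2$ are the two leading factors in \eqref{eq:n}, $\square_1^2$ is an extra
factor inside the first logarithm, and $\mathsf C_{\rm bias},\mathsf C_{\rm var}$ are the two
coefficients in \eqref{eq:main}. Table~\ref{tab} compares their values.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|cc|cc}
\toprule
& \multicolumn{2}{c|}{$\Bias\leq\rl/2$} & \multicolumn{2}{c}{$\Bias>\rl/2$}\\
& \cite[Thm.~4]{MOBR} & Thm.~\ref{thm:main} & \cite[Thm.~4]{MOBR} & Thm.~\ref{thm:main}\\
\midrule
$\triangle_1$ & $5184$ & $250$ & $2304(1+a)^2e^{8a}$ & $250$\\
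$\triangle_2$ & $5184$ & $1024$ & $2304(1+a)^2e^{8a}$ & $1024$\\
$\square_1$ & $414$ & $1$ & $256e^{6a}$ & $1$\\
$\mathsf C_{\rm bias}$ & $414$ & $6$ & $256e^{6a}$ & $6e^{a}$\\
$\mathsf C_{\rm var}$ & $414$ & $192$ & $256e^{6a}$ & $192e^{a}$\\
\bottomrule
\end{tabular}
\caption{Constants in the two statements of the general bound, with $a=R\|\ts\|$.}
\label{tab}
\end{table}

Under the conditions \eqref{eq:n}, the exponent in $\Gamma$ cannot be lowered.

\begin{example}[Sharpness of the exponent]
Take $\hh=\mathbb R$, $n=2000$, $\la=1$, $\delta=1/8$, and $Z$ Bernoulli with mean $1/4000$. For
$a>0$, let $\ell_0=0$ and $\ell_1(\theta)=e^{a-\theta}+\theta-a-1$. Then $\ts=a$, $R=\Bt=1$,
$\Bo=\df=0$ and $\Bias\leq a$, and \eqref{eq:n} holds. With probability at least $1/2>2\delta$
all observations are $0$, so that $\te=0$ and the excess risk equals $(e^a-a-1)/4000$. Letting
$a\to\infty$ shows that $e^{R\|\ts\|}$ cannot be replaced by $Ce^{cR\|\ts\|}$ for any constants
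$C$ and $c<1$.
\end{example}

\section{Fast Rates under Source and Capacity Conditions}\label{sec:rates}

The rates of \cite[Cor.~3]{MOBR} follow by substitution.

\begin{corollary}[Fast rates]
Let Assumptions~\ref{as:iid}--\ref{as:min} hold with $\Bt>0$, and let $\delta\in(0,1/2]$.
Suppose that $\ts=\Ho^rv$ with $r\in(0,1/2]$ and $v\in\hh$, and that
$\df\leq\mathsf Q^2\la^{-1/\alpha}$ for all $\la\in(0,1]$, with $\mathsf Q>0$ and
$\alpha\in[1,\infty)$. Choose $\la=n^{-\alpha/(1+\alpha(1+2r))}$. For all large enough $n$, with
probability at least $1-2\delta$,
\[
L(\te)-L(\ts)\leq\Big(6\|v\|^2+192\,\mathsf Q^2\log\frac2\delta\Big)\,
n^{-\frac{\alpha(1+2r)}{1+\alpha(1+2r)}} .
\]
\end{corollary}

\begin{proof}
Since $x^{2r}\la^{1-2r}\leq x+\la$ for $x\geq0$, we have $\Bias^2\leq\|v\|^2\la^{1+2r}$. Also
$1/\rl^2\leq R^2/\la$ and $n=\la^{-1-2r-1/\alpha}$. For small enough $\la$, it follows that
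$\la\leq\Bt$, $(\Qs)^2\leq\mathsf Q^2\la^{-1/\alpha}$, $\Gamma=1$, and \eqref{eq:n} holds. Apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Sketch of the proof}\label{sec:sketch}

\paragraph{Required tools.}
Only two random objects need to be controlled, both evaluated at $\ts$:
\begin{equation}\label{eq:objects}
\Hn=\frac1n\sum_{i=1}^n\nabla^2\ell_{z_i}(\ts),\qquad
V=\Big\|\frac1n\sum_{i=1}^n\nabla\ell_{z_i}(\ts)\Big\|_{\Ho_\la^{-1}} .
\end{equation}
The gradients in $V$ are centered, and their second moment is $\df$ by definition. With high
probability, $V$ is small and $\Ho_\la\preceq\frac54\Hn_\la$.

\paragraph{Bias-variance decomposition.}
Let $h=\te-\ts$ and $t=\sup_z\sup_{g\in\varphi(z)}|g\cdot h|$. Between $\ts$ and $\te$, Hessians
change by a factor at most $e^t$. With $\phi(t)=(1-e^{-t})/t$, the optimality of $\te$ then
gives
\[
\phi(t)\|h\|_{\Hn}^2+\la\big(\|h\|^2+\ts\cdot h\big)\leq V\|h\|_{\Ho_\la}.
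\]
Applying Cauchy--Schwarz to $\la\ts\cdot h$ produces the bias, and bounds the excess risk by a
constant times $e^t(\Bias+V)^2$.

\paragraph{Localization.}
The same step gives $1-e^{-t}\leq\frac54(\Bias+V)/\rl$, which bounds $t$ when the bias is small.
For an arbitrary bias, if $t$ were at least $1+R\|\ts\|$, the term $\|h\|^2+\ts\cdot h$ would be
at least $\phi(t)\|h\|^2$. The bound on $1-e^{-t}$ would then hold without the bias, forcing
$t<1$, a contradiction.

\section{Conclusion}

The general bound of \cite{MOBR} follows from one deterministic inequality and two elementary
concentration estimates at $\ts$. The deterministic part makes no use of independence. It
therefore applies to any sampling scheme for which the two objects in \eqref{eq:objects} can be
controlled.

\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:sc} integrates the self-concordance inequality. Appendix~\ref{app:main} proves
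Theorem~\ref{thm:main}: the deterministic bound is in \ref{app:analytic}, the two concentration
lemmas are in \ref{app:conc}, and they are combined in \ref{app:final}.

\section{Preliminary results on self-concordant losses}\label{app:sc}

Define $\mathsf t(h)=\sup_z\sup_{g\in\varphi(z)}|g\cdot h|$ for $h\in\hh$, and
$\phi(t)=\int_0^1e^{-st}\,ds\in(0,1]$ for $t\geq0$. By Cauchy--Schwarz and direct integration,
\begin{equation}\label{eq:t}
\mathsf t(h)\leq R\|h\|,\qquad \mathsf t(h)\leq\|h\|_{\Ho_\la}/\rl,\qquad t\phi(t)=1-e^{-t}.
\end{equation}
The following facts are standard \cite{Bach,MOBR}.

\begin{lemma}[Taylor bounds]\label{lm:sc}
The risk $L$ and the constants $\Bo,\Bt$ are finite, and $\E[\nabla\ell_Z(\ts)]=0$. For all $z$
and all $h\in\hh$, with $t=\mathsf t(h)$,
\begin{align}
\big(\nabla\ell_z(\ts+h)-\nabla\ell_z(\ts)\big)\cdot h&\geq\phi(t)\,\nabla^2\ell_z(\ts)[h,h],
\label{eq:grad}\\
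L(\ts+h)-L(\ts)&\leq e^t\phi(t)^2\,\|h\|_\Ho^2 .\label{eq:value}
\end{align}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:sc}, $u(s)=\nabla^2\ell_z(\theta+sh)[k,k]$ satisfies $|u'|\leq tu$ for all
$\theta,k$. Thus $e^{st}u(s)$ is nondecreasing and $e^{-st}u(s)$ is nonincreasing, so for
$s\geq0$,
\begin{equation}\label{eq:hess}
e^{-st}\,\nabla^2\ell_z(\theta)\preceq\nabla^2\ell_z(\theta+sh)\preceq e^{st}\,\nabla^2\ell_z(\theta).
\end{equation}
Take $\theta=0$. By Assumptions~\ref{as:R} and~\ref{as:zero}, $\Tr\nabla^2\ell_z$ is bounded on
every ball, uniformly in $z$, and by integration so are $\nabla\ell_z$ and $\ell_z$. This gives
finiteness and allows differentiation under the expectation, whence
$\E[\nabla\ell_Z(\ts)]=\nabla L(\ts)=0$.

Now take $\theta=\ts$. Integrating the lower bound in \eqref{eq:hess} over $s\in[0,1]$ gives
\eqref{eq:grad}. Taylor's formula for $\ell_z$ and the upper bound give, after taking
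expectations, $L(\ts+h)-L(\ts)\leq\|h\|_\Ho^2\int_0^1(1-s)e^{st}\,ds$. The integral equals $1/2$
if $t=0$. Otherwise it equals $(e^t-1-t)/t^2\leq(e^t-2+e^{-t})/t^2=e^t\phi(t)^2$.
\end{proof}

\section{Main result}\label{app:main}

\subsection{Analytic decomposition of the risk}\label{app:analytic}

Recall $\Hn$ and $V$ from \eqref{eq:objects}. The estimator $\te$ exists and is unique because
the objective in \eqref{eq:erm} is continuous and strongly convex.

\begin{proposition}[Analytic decomposition]\label{prop:analytic}
If $\Ho_\la\preceq\frac54\Hn_\la$ and $V/\rl\leq\frac1{16}$, then
\[
L(\te)-L(\ts)\leq\Gamma\,\big(6\,\Bias^2+48\,V^2\big).
\]
\end{proposition}

\begin{proof}
Let $h=\te-\ts$, which we may assume nonzero, and let $t=\mathsf t(h)$. Take the inner product of
the optimality condition $\frac1n\sum_i\nabla\ell_{z_i}(\ts+h)+\la(\ts+h)=0$ with $h$. By
\eqref{eq:grad} and Cauchy--Schwarz,
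\begin{equation}\label{eq:key}
\phi(t)\|h\|^2_{\Hn}+\la\big(\|h\|^2+\ts\cdot h\big)\leq V\|h\|_{\Ho_\la}.
\end{equation}
Since $\phi(t)\leq1$ and $\la|\ts\cdot h|\leq\Bias\|h\|_{\Ho_\la}$, we get
$\phi(t)\|h\|^2_{\Hn_\la}\leq(\Bias+V)\|h\|_{\Ho_\la}$. The hypothesis on $\Hn_\la$ turns this
into
\begin{equation}\label{eq:dist}
\phi(t)\|h\|_{\Ho_\la}\leq\tfrac54(\Bias+V).
\end{equation}
We claim that $e^t\leq\frac{64}{19}\Gamma$.

\medskip\noindent\textbf{1) Small bias.}
If $\Bias\leq\rl/2$, then \eqref{eq:t} and \eqref{eq:dist} give
$1-e^{-t}=t\phi(t)\leq\frac54\big(\frac12+\frac1{16}\big)=\frac{45}{64}$, that is,
$e^t\leq\frac{64}{19}$.

\medskip\noindent\textbf{2) Arbitrary bias.}
Suppose that $t\geq1+R\|\ts\|$. Since $1/\|h\|\leq R/t$,
\[
\|h\|^2+\ts\cdot h\ \geq\ \Big(1-\frac{R\|\ts\|}{t}\Big)\|h\|^2\ \geq\ \frac{\|h\|^2}{t}
\ \geq\ \phi(t)\|h\|^2 .
\]
So the left side of \eqref{eq:key} is at least $\phi(t)\|h\|^2_{\Hn_\la}$, and \eqref{eq:dist}
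holds with $\Bias$ replaced by $0$. As in 1), this gives $1-e^{-t}\leq\frac5{64}$, which
contradicts $t\geq1$. Hence $e^t\leq e^{1+R\|\ts\|}\leq\frac{64}{19}e^{R\|\ts\|}$, and the claim
is proved.

\medskip\noindent\textbf{3) Excess risk.}
By \eqref{eq:value}, \eqref{eq:dist} and the claim,
\[
L(\te)-L(\ts)\leq\tfrac{25}{16}\,e^t\,(\Bias+V)^2
\leq\tfrac{16}{3}\,\Gamma\,\big(\tfrac98\Bias^2+9V^2\big).\qedhere
\]
\end{proof}

\subsection{Concentration lemmas}\label{app:conc}

In both lemmas, $\delta\in(0,1/2]$ and $0<\la\leq\Bt$.

\begin{lemma}[Empirical Hessian]\label{lm:hess}
If $n\geq250\frac{\Bt}{\la}\log\frac{8\Bt}{\la\delta}$, then $\Ho_\la\preceq\frac54\Hn_\la$ with
probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\mu=\la/5$ and $\kappa=\Bt/\mu$. The desired inequality is equivalent to
$\Ho\preceq\frac54\Hn_\mu$. For integers $p\geq1$, let $m_p=\E\Tr[(\Ho\Hn_\mu^{-1})^p]$. Then
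$m_1\leq\Tr(\Ho)/\mu\leq\kappa$, and we first show that
\begin{equation}\label{eq:rec}
m_{p+1}\leq e^{(p+1)\kappa/n}\,m_p .
\end{equation}
Draw one more independent observation $z_{n+1}$, and write $\bA_i=\nabla^2\ell_{z_i}(\ts)$. For
$s\in[0,1]$, set
\[
\bG_s=\Big(\Hn_\mu+\frac sn\bA_{n+1}\Big)^{-1},\qquad
u(s)=\Tr\big[\bA_{n+1}\,\bG_s(\Ho\bG_s)^p\big].
\]

\noindent\textbf{1) Endpoints.}
By independence, $\E\,u(0)=m_{p+1}$. The operator $\bG_1(\Ho\bG_1)^p$ is positive semidefinite,
trace class, and invariant under permutations of $\bA_1,\dots,\bA_{n+1}$. In $\E\,u(1)$ we may
therefore replace the first factor $\bA_{n+1}$ by
$\frac1{n+1}\sum_{i=1}^{n+1}\bA_i\preceq\bG_1^{-1}$. This gives
\[
\E\,u(1)\leq\E\Tr[(\Ho\bG_1)^p]\leq m_p,
\]
where the last step uses $\Ho^{1/2}\bG_1\Ho^{1/2}\preceq\Ho^{1/2}\bG_0\Ho^{1/2}$ and the
monotonicity of eigenvalues.

\medskip\noindent\textbf{2) Derivative.}
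Fix $s$, and let $\bD=\bG_s^{1/2}\bA_{n+1}\bG_s^{1/2}$ and $\bW=\bG_s^{1/2}\Ho\bG_s^{1/2}$. Then
$0\preceq\bD\preceq\kappa\bI$ and $u(s)=\Tr[\bD\bW^p]$. Since
$\frac{d}{ds}\bG_s=-\frac1n\bG_s\bA_{n+1}\bG_s$, the product rule gives
\[
-n\,u'(s)=\sum_{k=0}^p\Tr\big[\bD\bW^k\bD\bW^{p-k}\big]
=\sum_{k=0}^p\sum_{i,j}D_{ij}^2\,w_j^k\,w_i^{p-k},
\]
in an orthonormal eigenbasis of the compact operator $\bW$, with eigenvalues $w_i\geq0$. As
$w_j^kw_i^{p-k}\leq\frac kpw_j^p+\frac{p-k}pw_i^p$ and $D_{ij}=D_{ji}$, each of the $p+1$ traces
is at most $\Tr[\bD^2\bW^p]\leq\kappa\,u(s)$. Hence $u'\geq-\frac{(p+1)\kappa}{n}u$, so
$u(0)\leq e^{(p+1)\kappa/n}u(1)$. Taking expectations proves \eqref{eq:rec}.

\medskip\noindent\textbf{3) Markov's inequality.}
Take $p=\lfloor n/(5\kappa)\rfloor-1$, which is at least $1$ by the condition on $n$. By
\eqref{eq:rec}, $m_p\leq\kappa\,e^{\kappa p(p+1)/(2n)}\leq\kappa\,e^{p/10}$. If
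$\Ho\preceq\frac54\Hn_\mu$ fails, then $\Hn_\mu^{-1/2}\Ho\Hn_\mu^{-1/2}$ has an eigenvalue larger
than $\frac54\geq e^{1/5}$, so $\Tr[(\Ho\Hn_\mu^{-1})^p]\geq e^{p/5}$. This has probability at
most
\[
e^{-p/5}m_p\leq\kappa\,e^{-p/10}
\leq\frac{5e^{1/5}\Bt}{\la}\exp\Big(-\frac{n\la}{250\,\Bt}\Big)\leq\delta .\qedhere
\]
\end{proof}

\begin{lemma}[Empirical gradient]\label{lm:grad}
Let $\sigma^2=\df\vee(\Qs)^2$ and $x=\log\frac2\delta$. If $n\geq x\,\Bt/\la$, then
$V^2\leq4\sigma^2x/n$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
If $\sigma=0$, then $V=0$. Otherwise let $\eta=\sqrt{x/(n\sigma^2)}$ and
$v_i=\eta\,\Ho_\la^{-1/2}\nabla\ell_{z_i}(\ts)$. These vectors are independent and centered, with
$\E\|v_i\|^2\leq x/n$ and $\|v_i\|^2\leq\eta^2(\Qs)^2\Bt/\la\leq1$.

Let $f(y)=\cosh\|y\|=\sum_{k\geq0}\|y\|^{2k}/(2k)!$. For $k\geq1$, the second derivative of
$\|y\|^{2k}$ in a direction $v$ is at most $2k(2k-1)\|y\|^{2k-2}\|v\|^2$, so
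$\nabla^2f(y)[v,v]\leq\|v\|^2f(y)$. If $\|v\|\leq1$ and $s\geq0$, we also have
$f(y+sv)\leq e^sf(y)$. Since $\int_0^1(1-s)e^s\,ds\leq1$, Taylor's formula gives
\[
f(y+v)\leq\big(1+\|v\|^2\big)f(y)+\nabla f(y)\cdot v .
\]
Adding the $v_i$ one at a time, we obtain $\E f(\sum_iv_i)\leq(1+x/n)^n\leq e^x$. By Markov's
inequality, $n\eta V=\|\sum_iv_i\|$ exceeds $2x$ with probability at most
$e^x/\cosh(2x)\leq2e^{-x}=\delta$.
\end{proof}

\subsection{Final result}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\la\leq\Bt$, the first condition in \eqref{eq:n} implies the hypotheses of
Lemmas~\ref{lm:hess} and~\ref{lm:grad}. So, with probability at least $1-2\delta$,
\[
\Ho_\la\preceq\tfrac54\Hn_\la
\qquad\text{and}\qquad
V^2\leq4\,\frac{\df\vee(\Qs)^2}{n}\log\frac2\delta .
\]
On this event, the second condition in \eqref{eq:n} gives $V/\rl\leq\frac1{16}$, and
Proposition~\ref{prop:analytic} yields \eqref{eq:main}.
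\end{proof}

\end{document}
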